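# The Effective Temperature of a Minibatch: Sharp Data Requirements for Exact Gibbs Sampling at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange stochastic gradient Langevin dynamics can be made cheaper by letting minibatch noise supply part of the temperature. We determine the limit of this trade. The energy is the mean of a bounded, possibly non-convex loss under an unknown data distribution, and the sampler must return an exact Gibbs sample for every data distribution. Its cost is the expected number of data points drawn; computation is unrestricted.

For smooth losses on a compact convex set of fixed dimension, we construct one sampler with cost $(T^*+o(1))/\tau$, as the temperature $\tau$ tends to zero, on every instance with a unique, interior, nondegenerate global minimizer. No exact sampler has a smaller constant on any such instance. The constant $T^*$ is explicit and involves the whole landscape. If a superpolynomially small total variation error is allowed, the optimal constant depends only on the Hessian and the gradient covariance at the minimizer.

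We also treat ties and degenerate minima. For Lipschitz losses on a $p$-dimensional cube and every $\tau\le1$, an exact sampler matches the optimal cost plus $1/\tau$ up to a factor $p^2$ and logarithms. For an arbitrary state space and a loss in $[0,1]$, $20(1+\tau^{-2})$ data points suffice in expectation.

## 1 Introduction

Consider sampling from a Gibbs distribution $\pi\propto\exp(-U/\tau)$. When the energy $U$ has several wells and $\tau$ is small, a local Markov chain remains in one well for a long time. Replica exchange adds hotter chains, which cross barriers and pass their states to the cold chain. In statistical problems $U$ is an average over data, and each chain sees only a minibatch estimate of it. The estimation error resembles thermal noise, so a hot chain should need less data than a cold one. This paper finds the exact rate of exchange between data and temperature.

### 1.1 Background and Motivations

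Deng et al. (2020) combined replica exchange with stochastic gradient Langevin dynamics (SGLD), and Lin et al. (2022) gave the hot chain a cheaper estimator. Li et al. (2023) then used the gradient error as the main source of heat. Following the bias correction studied by Vollmer et al. (2016), they subtract its covariance from that of the injected noise. Their swap rule subtracts a variance penalty, as in Ceperley and Dewing (1999).

One question motivating that work is how inaccurate an estimator may be before a chain stops following its tempered target. Their analysis assumes Gaussian errors, and their bounds retain terms from discretization, variance estimation and swaps. We ask the question for all algorithms at once: *what is the lowest temperature at which a given amount of data yields a correct sample?*

Several lines of work are close to this question.

- Subsampling is used as a form of tempering by van de Meent et al. (2014) and Li and Wong (2017). Exact minibatch kernels are given by Zhang and De Sa (2019) and Zhang et al. (2020), and limits of subsampling by Johndrow et al. (2020). These works do not identify the optimal cost of one exact draw.
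- Bernoulli factories (Keane and O'Brien, 1994) turn unbiased observations into exact decisions. The exponential Bernoulli race of Dughmi et al. (2021) samples a finite Gibbs distribution exactly, at a cost polynomial in $1/\tau$ and the number of states.
- Chen et al. (2026) give high-accuracy stochastic gradient samplers under log-concavity or functional inequalities. Ou and Wang (2026) find the minimax rate for strongly log-concave targets with bounded-variance noise in fixed dimension. These are worst-case results, and functional inequality constants can be exponential in $1/\tau$ for multimodal targets.

The last two papers count gradient queries. We count data points and allow each one to be reused, which is a more generous model. Our lower bounds therefore also cover methods that spend a fresh data point on each gradient, but our upper bounds are not running-time bounds.

### 1.2 Main Contributions of This Work

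Let $U_Q$ be the energy under a data distribution $Q$, and let $\theta^*$ minimize $U_P$. The central quantity is
$$
T^*(P)=\sup_{Q:\ 0<\mathrm{KL}(P\|Q)<\infty}\frac{U_Q(\theta^*)-\min U_Q}{\mathrm{KL}(P\|Q)}, \tag{1}
$$
where an empty supremum is zero. Our contributions are the following.

1. For smooth losses in fixed dimension with a unique, interior, nondegenerate minimizer, the optimal cost of exact sampling is $(T^*(P)+o(1))/\tau$. One sampler attains it for all such $P$, without knowing the noise law or its variance. In this sense $n$ data points have effective temperature $T^*/n$.
2. On the same instances, sampling with vanishing total variation error has optimal constant $\lambda_{\max}(H^{-1}\Sigma)$, where $H$ and $\Sigma$ are the Hessian and gradient covariance at $\theta^*$. Exploration thus has negligible data cost for approximate sampling, although it can dominate the cost of exact sampling.
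3. Under a covering condition alone, we bound the optimal cost on every instance and for every $\tau\le1$. Our sampler is within a factor $O(d^2)$ of the optimum plus $1/\tau$, where $d$ is a logarithmic covering parameter.
4. For any loss in $[0,1]$, exact sampling costs at most $20(1+\tau^{-2})$, regardless of the size of the state space.

The lower bound is the change-of-measure argument of sequential testing, and (1) is analogous to the characteristic times of Chernoff (1959) and Garivier and Kaufmann (2016). The new step is attaining it. A test only has to make an error unlikely, whereas an exact sampler must give every exponentially unlikely region its correct probability. To our knowledge, no sharp instance-wise constant was previously known for this problem.

Section 2 describes the model, and Section 3 constructs the samplers. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The main proofs are in the Appendix.

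## 2 Preliminaries

### 2.1 Minibatch energies and exact samplers

Let $\mu$ be a known probability measure on $\Theta$, and let $f:\Theta\times\mathcal Z\to[0,1]$ be a known measurable loss. Write $\beta=1/\tau$ and $Q\psi=\int\psi\,dQ$. For a probability measure $Q$ on $\mathcal Z$, define
$$
U_Q(\theta)=Qf(\theta,\cdot),\qquad \pi_Q(d\theta)\propto e^{-\beta U_Q(\theta)}\mu(d\theta).
$$
Subsampling a finite data set with replacement is the case where $Q$ is its empirical measure.

A *sampler* draws i.i.d. points from the unknown $Q$, uses private randomness, stops almost surely, and returns a point of $\Theta$. It is *exact* if its output has law $\pi_Q$ for every $Q$. Its cost $\mathcal C_\tau(P)$ is the expected number of draws when $Q=P$.

Suppose a sampler has output laws $\nu_P,\nu_Q$ and finite cost under $P$. Wald's identity for the stopped log-likelihood ratio, followed by data processing, gives
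$$
\mathrm{KL}(\nu_P\|\nu_Q)\le \mathcal C_\tau(P)\,\mathrm{KL}(P\|Q) \tag{2}
$$
whenever $\mathrm{KL}(P\|Q)<\infty$. Hence every exact sampler satisfies
$$
\mathcal C_\tau(P)\ge I_\tau(P):=\sup_{0<\mathrm{KL}(P\|Q)<\infty}\frac{\mathrm{KL}(\pi_P\|\pi_Q)}{\mathrm{KL}(P\|Q)}. \tag{3}
$$

### 2.2 Poisson batches and rounds

For $0\le w\le\bar w$, let $\mathrm{Po}(wQ)$ denote a Poisson batch with intensity $w(z)Q(dz)$. To generate it, draw a Poisson$(\bar w)$ number of points and keep each $z$ with probability $w(z)/\bar w$. Expanding over the batch size shows that, for bounded $\psi\ge-1$ and $k\ge0$,
$$
\mathbb E_{S\sim \mathrm{Po}(wQ)}\Big[k(S)\prod_{z\in S}(1+\psi(z))\Big]
=e^{Q(w\psi)}\,\mathbb E_{S\sim \mathrm{Po}(w(1+\psi)Q)}[k(S)]. \tag{4}
$$
The case $k=1$ is the classical Poisson estimator; see Beskos et al. (2006).

A *round* either returns a point or fails. It is *valid* if, for every $Q$, the sub-probability law of its output is a multiple of $\pi_Q$. A valid round selected using an independent pilot sample is again valid. Running independent valid rounds until one succeeds gives an exact sampler, provided that this happens almost surely. For identically distributed rounds, the cost is the expected cost of one round divided by its success probability.

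## 3 Exact Tempering via Certified Minibatches

The Poisson estimator of a Boltzmann factor is too large on some batches to be an acceptance probability. Truncating it would introduce a bias that depends on $\theta$. We instead tilt the batch so that truncation changes every Boltzmann factor by the same unknown multiple, which is harmless.

Fix a reference point $\hat\theta$, a number $t>0$, and a function $k$ from batches to $[0,1]$. Set
$$
n=t\beta,\qquad D_\theta(z)=f(\theta,z)-f(\hat\theta,z),\qquad g(Q)=\mathbb E_{S\sim\mathrm{Po}(nQ)}[k(S)].
$$

**Lemma 3.1.**

(a) Suppose $\inf_z(a+D_\theta(z))>0$, and define
$$
W_{\theta,a}(S)=e^{-\beta(a-t)}\prod_{z\in S}\frac{a+D_\theta(z)}{t}.
$$
If $S\sim\mathrm{Po}(\beta(a+D_\theta)Q)$, then $\mathbb E[k(S)/W_{\theta,a}(S)]=g(Q)e^{-\beta QD_\theta}$.

(b) Suppose $N\ge n+\beta\|D_\theta\|_\infty$. Given a batch $Y$, form $S$ by keeping each $z$ independently with probability $n/(N-\beta D_\theta(z))$. Define
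$$
w_\theta(Y)=\prod_{z\in Y}\Big(1-\frac{\beta D_\theta(z)}N\Big),\qquad K(\theta\mid Y)=w_\theta(Y)\,\mathbb E[k(S)\mid Y].
$$
If $Y\sim\mathrm{Po}(NQ)$, then $\mathbb E K(\theta\mid Y)=g(Q)e^{-\beta QD_\theta}$.

*Proof.* For (a), apply (4) with $1+\psi=t/(a+D_\theta)$. For (b), apply it with $\psi=-\beta D_\theta/N$. The new intensity is $(N-\beta D_\theta)Q$, and thinning reduces it to $nQ$. ∎

Suppose that $k(S)>0$ implies $W_{\theta,a}(S)\ge e^{\ell}$. We then say that $k$ *certifies* the level $\ell$ at $\theta$. In that case $e^\ell k/W_{\theta,a}$ is a legitimate acceptance probability.

### 3.1 A round with a hot proposal

The first round passes a state from a slightly hotter minibatch replica to the exact cold one. Its parameters are $n\ge2\beta$ and $d\ge3$, and it uses $a=t=n/\beta$.

1. Draw $S_0\sim\mathrm{Po}(nQ)$, put $\hat U=n^{-1}\sum_{z\in S_0}f(\cdot,z)$, and let $\hat\theta$ minimize $\hat U$.
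2. Put $\ell(\theta)=(1-1/d)\beta(\hat U(\theta)-\hat U(\hat\theta))-40$. Let $k(S)$ indicate that $W_{\theta,t}(S)\ge e^{\ell(\theta)}$ for all $\theta$.
3. Draw $\theta$ from the law proportional to $e^{-\ell}\mu$, and then $S\sim\mathrm{Po}((n+\beta D_\theta)Q)$. Return $\theta$ with probability $e^{\ell(\theta)}k(S)/W_{\theta,t}(S)$.

Given the pilot, Lemma 3.1(a) shows that the output has $\mu$-density
$$
g(Q)e^{-\beta QD_\theta}\Big/\int e^{-\ell}d\mu. \tag{5}
$$
The round is therefore valid.

### 3.2 A round with bias correction

The sharp constant requires a round that almost never fails. Here $\Theta\subset\mathbb R^p$, the loss is smooth, $\mu$ has density $m$, and $\beta$ is large. Put $L=\log\beta$.

**Step 1 (pilot).** Draw $\lceil\beta/L\rceil$ points, with empirical measure $\hat P$, and let $\hat\theta$ minimize $U_{\hat P}$. Define
$$
u(z)=\nabla f(\hat\theta,z),\quad h(z)=\nabla^2f(\hat\theta,z),\quad \hat\Sigma=\hat P(uu^\top),\quad \hat H=\hat Ph.
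$$
Call $(\theta,a)$ *admissible* if $a\le L+1$ and $\inf_z(a+D_\theta(z))\ge L^{-2}$. For such a pair, write $\psi_{\theta,a}=t\log((a+D_\theta)/t)$. Let $t$ be the smallest multiple of $1/L$ in $[1/L,L]$ satisfying:

- **(C1)** $A:=\hat H-\hat\Sigma/t\succeq L^{-2}I$.
- **(C2)** Every $\theta$ with $|\theta-\hat\theta|\ge\beta^{-0.01}$ has an admissible $a=a(\theta)$ such that $\hat P\psi_{\theta,a}-(a-t)\ge\beta^{-1/5}$.

The round fails if there is no such $t$, or if $\hat\theta$ is within $\beta^{-0.01}$ of the boundary. Otherwise take the smallest $a(\theta)$ in (C2), and set $a(\theta)=t$ for the remaining $\theta$.

**Step 2 (weight).** Put $n=t\beta$ and $s(S)=\frac{\sqrt\beta}{n}\sum_{z\in S}u(z)$. Let $\Psi$ consist of the constant $1$, the entries of $uu^\top$ and $h$, and all admissible $\psi_{\theta,a}$. Call $S$ *good* if
$$
|s(S)|\le L\quad\text{and}\quad \Big|\frac1n\sum_{z\in S}\psi(z)-\hat P\psi\Big|\le\beta^{-1/4}\ \text{ for all }\psi\in\Psi.
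$$
Set $k(S)=\mathbf 1\{S\text{ is good}\}\exp(-\tfrac12s^\top A^{-1}s)$.

**Step 3 (output).** Put $N=n+\beta^{0.6}$, $x=\sqrt\beta(\theta-\hat\theta)$, and $\mathcal B=\{\theta:|x|\le\beta^{0.01}\}$. For a batch $Y$, define
$$
y=\frac{\sqrt\beta}N\sum_{z\in Y}u(z),\qquad
\gamma(\theta\mid Y)=\exp\Big\{-\tfrac12(y+\hat Hx)^\top A^{-1}(y+\hat Hx)\Big\}.
$$
Let $\Gamma=(1+\beta^{-0.04})\,m(\hat\theta)\int_{\mathbb R^p}\gamma\,d\theta$, which does not depend on $Y$. Choose one of two branches.

- *Exploitation,* with probability $\Gamma/(\Gamma+e^{-L^2})$. Draw $Y\sim\mathrm{Po}(NQ)$. Return $\theta\in\mathcal B$ with $\mu$-density $K(\theta\mid Y)/\Gamma$, and fail with the remaining probability.
- *Exploration,* otherwise. Draw $\theta\sim\mu$, and fail if $\theta\in\mathcal B$. Draw $S\sim\mathrm{Po}(\beta(a(\theta)+D_\theta)Q)$, and return $\theta$ with probability $e^{L^2}k(S)/W_{\theta,a(\theta)}(S)$.

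Appendix D shows that both branches are well defined and that $K\approx\gamma$ on typical batches. As a function of $x$, $\gamma$ is proportional to the Gaussian density with mean $-\hat H^{-1}y$ and covariance $\hat H^{-1}-\hat H^{-1}\hat\Sigma\hat H^{-1}/t$. This is a Newton step with the minibatch covariance subtracted from the injected noise, in the spirit of Ahn et al. (2012) and Li et al. (2023). Using $K$ makes the correction exact for unknown, non-Gaussian noise.

## 4 Complexity Analysis

The sharp results use two assumptions.

1. **Smoothness.** $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. The measure $\mu$ has a positive Lipschitz density on $\Theta$. The derivatives of $f(\cdot,z)$ up to order three are continuous and bounded uniformly in $z$.
2. **Regular instance.** $U_P$ has a unique global minimizer $\theta^*$, which is interior, and $H=\nabla^2U_P(\theta^*)\succ0$.

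Any number of local minima is allowed. We write
$$
D^*_\theta=f(\theta,\cdot)-f(\theta^*,\cdot),\qquad \Delta(\theta)=PD^*_\theta,\qquad v(\theta)=\mathrm{Var}_P(D^*_\theta).
$$

**Theorem 4.1.** Suppose Assumption 1 holds.

(a) There is an exact sampler with $\sup_Q\mathcal C_\tau(Q)=O(1+\tau^{-2})$ such that, for every $P$ satisfying Assumption 2,
$$
\lim_{\tau\to0}\tau\,\mathcal C_\tau(P)=T^*(P).
$$

(b) For every such $P$, every family of exact samplers satisfies $\liminf_{\tau\to0}\tau\,\mathcal C_\tau(P)\ge T^*(P)$, even if it was designed for this $P$.

(c) For every such $P$ and fixed $J$, the optimal cost of an exact draw from the product of the Gibbs distributions at temperatures $\tau_1,\dots,\tau_J$ is $(T^*(P)+o(1))\sum_j\tau_j^{-1}$ as $\max_j\tau_j\to0$.

*Proof.* See Appendix D. ∎

The product in (c) is the stationary law of replica exchange. When $T^*>0$, a hot replica therefore adds asymptotically the fraction $\tau_1/\tau_2$ to the data cost of the cold one.

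To interpret the constant, let $\Sigma=\mathrm{Cov}_P(\nabla f(\theta^*,Z))$ and define
$$
T_{\rm loc}=\lambda_{\max}(H^{-1}\Sigma),\qquad T_{\rm var}=\sup_{\theta\ne\theta^*}\frac{v(\theta)}{2\Delta(\theta)}.
$$

**Proposition 4.2.** Under Assumptions 1 and 2, $T_{\rm loc}\le T^*<\infty$ and $|T^*-T_{\rm var}|\le2$.

*Proof.* See Appendix C. ∎

For the average $\hat U$ over $n$ data points, the inequality $n\ge T_{\rm var}/\tau$ says that
$$
\mathrm{Var}\big[\hat U(\theta)-\hat U(\theta^*)\big]\le2\tau\,\big(U_P(\theta)-U_P(\theta^*)\big)\quad\text{for all }\theta. \tag{6}
$$
Thus, when $T_{\rm var}$ is large, (6) locates the threshold for exact sampling with small relative error. The permitted variance grows linearly with the energy gap.

Condition (6) joins the two ingredients of Li et al. (2023). Near $\theta^*$, it says that the corrected covariance of Section 3.2 is nonnegative. At a distant well, it says that the variance penalty $\mathrm{Var}/(2\tau)$ of a move to $\theta^*$ does not exceed the energy gained.

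Only the local condition remains when a small error is allowed.

**Theorem 4.3.** Suppose Assumption 1 holds. There is a sampler whose output laws satisfy
$$
\sup_Q\|\nu_Q-\pi_Q\|_{\rm TV}\le \exp\{-\tfrac12\log^2(1/\tau)\}
$$
for all small $\tau$, with $\tau\,\mathcal C_\tau(P)\to T_{\rm loc}$ for every $P$ satisfying Assumption 2. Conversely, any family with $\sup_Q\|\nu_Q-\pi_Q\|_{\rm TV}\to0$ has $\liminf\tau\,\mathcal C_\tau(P)\ge T_{\rm loc}$ for every such $P$.

*Proof.* See Appendix E. ∎

We next replace both assumptions by a covering condition.

3. **Covering.** $\Theta$ is a compact metric space, $f$ is continuous in $\theta$, and $\tau\le1$. For a known $d\ge3$, $\Theta$ has a measurable partition into cells of $\mu$-mass at least $e^{-d}$. Within each cell, $|f(\theta,z)-f(\theta',z)|\le\tau$ for all $z$.

For uniform $\mu$ on $[0,1]^p$ and an $M$-Lipschitz loss, one may take $d=\max\{3,\,p\log\lceil M\sqrt p/\tau\rceil\}$. With $\theta^*$ any minimizer of $U_P$, define
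$$
V_\tau(P)=\beta+\sup_\theta\frac{\beta^2v(\theta)}{d+\beta\Delta(\theta)}.
$$

**Theorem 4.4.** Under Assumption 3, every $P$ satisfies $V_\tau(P)\le32I_\tau(P)+65/\tau$. There is an exact sampler such that, for every $P$,
$$
\mathcal C_\tau(P)\le Cd^2V_\tau(P)\le C'd^2\big(I_\tau(P)+1/\tau\big),
$$
where $C,C'$ are absolute constants.

*Proof.* See Appendix B. ∎

By (3), this compares one sampler with every exact sampler on every instance. Our last result needs none of the three assumptions.

**Theorem 4.5.** For any $(\Theta,\mu)$, any measurable loss in $[0,1]$, and any $\tau>0$, there is an exact sampler with $\mathcal C_\tau(Q)\le20(1+\tau^{-2})$ for all $Q$. On a two-point state space, a cost of $\tau^{-2}/16$ can be necessary.

*Proof.* See Appendix A. ∎

## 5 Examples

The following examples are analytical. In each, $\mu$ is uniform.

### 5.1 Double wells and flat minima

Let $Z=\pm1$ with equal probabilities, $\Theta=[-2,2]$, and $0<\delta\le1$. Take
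$$
f(\theta,z)=\frac{1+(\theta^2-1)^2+(\delta+z)\phi(\theta)}{12},\qquad \phi(\theta)=\frac{(\theta+1)^2(2-\theta)}4\in[0,1].
$$
The global minimizer is $-1$, and $\phi'(-1)=0$, so $T_{\rm loc}=0$. The ratio $v/(2\Delta)$ is at most $\phi/(24\delta)$ and equals $1/(24\delta)$ at the other well $\theta=1$. Hence $|T^*-1/(24\delta)|\le2$.

For small $\delta$, approximate sampling costs $o(1/\tau)$, while exact sampling costs about $1/(24\delta\tau)$. At $\delta=0$ the wells tie, and Theorem 4.4 gives the optimal order $\tau^{-2}$ up to logarithms.

Intermediate orders also occur. For $f(\theta,z)=(1+\theta^4+z\theta)/3$ on $[-1,1]$, we have $\Delta=\theta^4/3$ and $v=\theta^2/9$. The optimal order is then $\tau^{-3/2}$ up to logarithms.

### 5.2 Inverse problems

Let $f(\theta,z)=|G(\theta)-z|^2\in[0,1]$, where $G$ is a Lipschitz forward map on a cube of fixed dimension and $\mathbb EZ=G(\theta^*)$. The minimizers may form a continuum, as in the single-sensor problem of Li et al. (2023). Here
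$$
\Delta(\theta)=|G(\theta)-G(\theta^*)|^2,\qquad v(\theta)\le4\|\mathrm{Cov}\,Z\|\,\Delta(\theta).
$$
Theorem 4.4 gives an exact sample from $O(\tau^{-1}\log^2(1/\tau))$ observations as $\tau\to0$. These ties do not incur the cost $\tau^{-2}$, because the noise affects all minimizers equally.

## 6 Conclusion

For smooth regular instances at low temperature, the optimal data cost is $T^*/\tau$ for exact sampling and $T_{\rm loc}/\tau$ for sampling with vanishing error, up to $o(1/\tau)$. The difference is the cost of giving the rest of the landscape its correct weight.

Our samplers solve global problems on minibatches, and we make no claim that they are computationally efficient. The sharp constant for tied minima and the best power of $d$ in Theorem 4.4 remain open.

## Appendix

We use two standard inequalities.

- **Bernstein.** If $X$ is a sum of independent terms, or a sum over a Poisson batch, with terms bounded by $b$ and variance at most $\sigma^2$, then $\Pr(|X-\mathbb EX|\ge r)\le2\exp\{-r^2/(2\sigma^2+2br)\}$.
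- **Bounded differences.** If $X$ depends on $j$ independent inputs, and changing one input changes $X$ by at most $b$, then $\mathbb Ee^{X-\mathbb EX}\le e^{jb^2/8}$.

## A Proof of Theorem 4.5

Put $n=1+\beta+\beta^2$, $\delta=\beta/(1+\beta^2)$, and $\rho=e^{\delta^2/2}$. Define
$$
R_\theta(S)=\prod_{z\in S}\Big(1-\frac{\beta f(\theta,z)}n\Big),\qquad \Lambda(S)=\int R_\theta(S)\,\mu(d\theta).
$$
Each factor lies in $[e^{-\delta},1]$, because $-\log(1-\beta/n)\le\beta/(n-\beta)=\delta$.

Split a batch $Y$ into $S$ and $S'$ by independent fair coins, and put
$$
F(\theta\mid Y)=\mathbb E\big[R_\theta(S)/\Lambda(S')\mid Y\big].
$$
Given $Y$, the variable $\log\Lambda(S)-\log\Lambda(S')$ has mean zero by symmetry. One coin changes it by at most $2\delta$. The bounded differences inequality gives $\int F(\theta\mid Y)\,\mu(d\theta)\le\rho^{|Y|}$ for every $Y$.

A round draws $Y\sim\mathrm{Po}(2n\rho Q)$ and returns $\theta$ with $\mu$-density $\rho^{-|Y|}F(\theta\mid Y)$. Apply (4) with $1+\psi=1/\rho$. Under the new law, $S$ and $S'$ are independent $\mathrm{Po}(nQ)$ batches. The output density is therefore
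$$
e^{-2n(\rho-1)}\,e^{-\beta U_Q(\theta)}\,\mathbb E[1/\Lambda(S')],
$$
and the round is valid. Since $\mathbb E\Lambda(S')=\int e^{-\beta U_Q}d\mu$, Jensen's inequality bounds the success probability below by $e^{-2n(\rho-1)}$.

We have $n\le1.5(1+\beta^2)$, $n\delta^2\le1.5$, and $\rho\le1.14$. Thus $2n(\rho-1)\le n\delta^2\rho\le1.71$, and the cost is at most $2n\rho e^{1.71}\le20(1+\beta^2)$.

For the lower bound, take $\Theta=\mathcal Z=\{0,1\}$ with $\mu$ and $P$ uniform, $f(0,z)=1/2$, and $f(1,z)=z$. For $Q=\mathrm{Bernoulli}(1/2+\varepsilon)$ and $\varepsilon\to0$, the ratio in (3) tends to $(\beta^2/8)/2=\beta^2/16$. ∎

## B Proof of Theorem 4.4

Write $I=I_\tau(P)$ and $V=V_\tau(P)$. Theorem 4.5 and (3) show that $I<\infty$.

**Lower bound.** Let $X_\theta$ be the function $f(\theta,\cdot)-\int f(\theta',\cdot)\pi_P(d\theta')$, centered under $P$. Then $|X_\theta|\le2$, and
$$
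\mathrm{KL}(\pi_P\|\pi_Q)=\log\int e^{-\beta QX_{\theta'}}\pi_P(d\theta').
$$
The cell containing $\theta$ has $\pi_P$-mass at least $e^{-d-\beta\Delta(\theta)-1}$. On this cell, $\beta QX_{\theta'}$ is within $2$ of $\beta QX_\theta$. Hence
$$
\mathrm{KL}(\pi_P\|\pi_Q)\ge-\beta QX_\theta-\beta\Delta(\theta)-d-3.
$$
Put $\sigma_\theta^2=PX_\theta^2$, $\varepsilon=\beta/(2I+4\beta)\le1/4$, and $Q=(1-\varepsilon X_\theta)P$. Then $\mathrm{KL}(P\|Q)\le\varepsilon^2\sigma_\theta^2$, so
$$
\beta\varepsilon\sigma_\theta^2-\beta\Delta(\theta)-d-3\le I\varepsilon^2\sigma_\theta^2\le\tfrac12\beta\varepsilon\sigma_\theta^2.
$$
As $d\ge3$, this gives $\beta^2\sigma_\theta^2\le8(I+2\beta)(d+\beta\Delta(\theta))$. Finally, $v(\theta)\le2\sigma_\theta^2+2\sigma_{\theta^*}^2$ yields $V\le32I+65\beta$.

**Upper bound.** We show that the round of Section 3.1 succeeds with probability at least an absolute constant whenever $n\ge C_0d^2V$. The concentration step is the usual use of a variance-to-mean condition; see Bartlett and Mendelson (2006).

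Put $r(\theta)=1+\beta\Delta(\theta)/d$. Since $\Delta\le1$, we have $\beta^2P[(D^*_\theta)^2]\le Vd\,r(\theta)$. For $S\sim\mathrm{Po}(nP)$, define
$$
M_\theta=\frac\beta n\sum_{z\in S}D^*_\theta(z),\qquad M'_\theta=\frac{\beta^2}{n^2}\sum_{z\in S}D^*_\theta(z)^2.
$$
Both sums have terms bounded by $1/(C_0d^2)$ and variance at most $r(\theta)/(C_0d)$. Also $\mathbb EM_\theta=\beta\Delta(\theta)$ and $\mathbb EM'_\theta\le r(\theta)/(C_0d)$.

There are at most $e^d$ cells. Choose one point in each, and take $C_0$ large. By Bernstein's inequality, with probability at least $0.9$ we have $|S|\le2n$, and at all chosen points
$$
|M_\theta-\beta\Delta(\theta)|\le r(\theta)/20,\qquad M'_\theta\le r(\theta)/100.
$$
Extending these bounds across each cell gives, for all $\theta$,
$$
|M_\theta-\beta\Delta(\theta)|\le4+\frac{\beta\Delta(\theta)}{20d},\qquad M'_\theta\le1+\frac{\beta\Delta(\theta)}{40d}. \tag{7}
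$$

Suppose the pilot satisfies (7). For the pilot, $M_{\hat\theta}\le M_{\theta^*}=0$, so $\beta\Delta(\hat\theta)\le5$. Thus $|M_{\hat\theta}|\le10$ for any batch satisfying (7), and
$$
\Big(1-\frac2d\Big)\beta\Delta-54\le\ell\le\Big(1-\frac1{10d}\Big)\beta\Delta-26.
$$
If $S$ also satisfies (7), the inequality $\log(1+q)\ge q-q^2$ for $|q|\le1/2$ gives
$$
\log W_{\theta,t}(S)\ge M_\theta-M_{\hat\theta}-2M'_\theta-2M'_{\hat\theta}\ge\Big(1-\frac1{10d}\Big)\beta\Delta(\theta)-19\ge\ell(\theta).
$$
Therefore $g(P)\ge0.9$.

Let $\Xi=\int e^{-\beta\Delta}d\mu\ge e^{-d-1}$. Jensen's inequality gives $\int e^{-\ell}d\mu\le e^{54}\Xi^{1-2/d}$. Since $PD_\theta\le\Delta(\theta)$, (5) bounds the conditional success probability below by
$$
0.9e^{-54}\Xi^{2/d}\ge0.9e^{-57}.
$$

Now run rounds with $n=2\beta,4\beta,8\beta,\dots$. Repeat each size a fixed number of times, so that every size above $C_0d^2V$ fails with probability at most $1/4$. A round costs at most $3n$ in expectation, so the total cost is $O(d^2V)$. This applies to every $P$, so the sampler always terminates almost surely and is exact. ∎

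## C Proof of Proposition 4.2

Assumptions 1 and 2 give constants $c>0$ and $C_1\ge1$ such that
$$
\Delta(\theta)\ge c|\theta-\theta^*|^2,\qquad P[(D^*_\theta)^2]\le C_1\Delta(\theta). \tag{8}
$$
In particular, $T_{\rm var}<\infty$.

For $e\in\mathbb R^p$ and small $\varepsilon$, let $Q_\varepsilon=(1+\varepsilon\langle e,\nabla f(\theta^*,\cdot)\rangle)P$. Taylor expansion gives
$$
\mathrm{KL}(P\|Q_\varepsilon)=\tfrac12\varepsilon^2e^\top\Sigma e+O(\varepsilon^3). \tag{9}
$$
Evaluating $U_{Q_\varepsilon}$ at $\theta^*-\varepsilon H^{-1}\Sigma e$ shows that the numerator of (1) is at least $\frac12\varepsilon^2e^\top\Sigma H^{-1}\Sigma e+O(\varepsilon^3)$. Letting $\varepsilon\to0$ and optimizing over $e$ proves $T^*\ge T_{\rm loc}$.

Fix $\theta\ne\theta^*$ and put $X=D^*_\theta-\Delta$, so $|X|\le2$. We use $\log(1+q)\ge q-q^2/(2(1-|q|))$ for $|q|<1$.

If $b=v/(2\Delta)>2$, take $Q=(1-X/b)P$. Then $QD^*_\theta=-\Delta$ and
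$$
\mathrm{KL}(P\|Q)\le\frac{v}{2b(b-2)}=\frac{\Delta}{b-2}.
$$
Hence $T^*\ge b-2$, and so $T^*\ge T_{\rm var}-2$.

Conversely, let $T>T_{\rm var}+2$. The variational formula for relative entropy gives $\mathrm{KL}(P\|Q)\ge P\log(1+X/T)-QX/T$. Therefore
$$
T\,\mathrm{KL}(P\|Q)+QD^*_\theta\ge\Delta-\frac{v}{2(T-2)}\ge0
$$
for all $\theta$ and $Q$. This proves $T^*\le T$. ∎

## D Proof of Theorem 4.1

The notation $\tilde O(q)$ denotes a quantity bounded by $CL^Cq$. In Section D.1, the constants and the threshold for large $\beta$ depend only on $(\Theta,\mu,f)$. When a regular $P$ is fixed, they may also depend on $P$.

### D.1 Validity for every data distribution

The next two lemmas hold for every pilot that passes Step 1 of Section 3.2. We repeatedly use
$$
D_\theta(z)=\frac{\langle u(z),x\rangle}{\sqrt\beta}+\frac{x^\top h(z)x}{2\beta}+O(|x|^3\beta^{-3/2}). \tag{10}
$$
A good batch has at most $2n$ points, because $1\in\Psi$.

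**Lemma D.1.** For large $\beta$, if $S$ is good and $\theta\notin\mathcal B$, then $\log W_{\theta,a(\theta)}(S)\ge L^2$.

*Proof.* If $|\theta-\hat\theta|\ge\beta^{-0.01}$, then (C2) gives
$$
\log W_{\theta,a}(S)=\beta\Big[\frac1n\sum_S\psi_{\theta,a}-(a-t)\Big]\ge\beta(\beta^{-1/5}-\beta^{-1/4})\ge L^2.
$$
Otherwise $a=t$ and $\beta^{0.01}<|x|<\beta^{0.49}$. By (10) and (C1),
$$
\begin{aligned}
\log W_{\theta,t}(S)&=\langle s,x\rangle+\tfrac12x^\top Ax+\tilde O(\beta^{-1/4}|x|^2+\beta^{-1/2}|x|^3)\\
&\ge-L|x|+\frac{|x|^2}{4L^2}\ge L^2.\qquad∎
\end{aligned}
$$

**Lemma D.2.** For large $\beta$, every finite batch $Y$, and every $\theta\in\mathcal B$,
$$
\big|K(\theta\mid Y)-\gamma(\theta\mid Y)\Pr(S\text{ is good}\mid Y)\big|\le\beta^{-0.05}\gamma(\theta\mid Y)+e^{-\beta^{0.15}}.
$$

*Proof.* All probabilities in this proof refer to the thinning of the fixed batch $Y$. On $\mathcal B$ we have $|\beta D_\theta|=O(\beta^{0.51})\le\beta^{0.6}$, so Lemma 3.1(b) applies. Each point is deleted with probability at most $q=2\beta^{0.6}/n=\tilde O(\beta^{-0.4})$. Each factor of $w_\theta$ is $1+\tilde O(\beta^{-0.49})$.

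If $|Y|>3n$, a good batch requires deleting at least $|Y|/3$ points. This has probability at most $2^{|Y|}q^{|Y|/3}$. Since $w_\theta(Y)\le2^{|Y|}$ and $\gamma\le1$, both terms on the left are at most $e^{-|Y|}$, which suffices.

Now suppose $|Y|\le3n$. Let $E$ be the event that at most $\beta^{0.7}$ points are deleted and $|s(S)-\mathbb Es(S)|\le\beta^{-0.1}$. The expected number of deletions is at most $6\beta^{0.6}$. Each coordinate of $s(S)$ has independent terms of size $\tilde O(\beta^{-1/2})$ and variance $\tilde O(\beta^{-0.4})$. Bernstein's inequality gives
$$
\Pr(E^c)\le e^{-\beta^{0.19}}. \tag{11}
$$

If $E$ holds and $S$ is good, then
$$
\frac1N\sum_Yuu^\top=\hat\Sigma+\tilde O(\beta^{-1/4}),\qquad \frac1N\sum_Yh=\hat H+\tilde O(\beta^{-1/4}). \tag{12}
$$
Whenever $|Y|\le3n$ and (12) hold, (10) and $\beta/N=1/t+\tilde O(\beta^{-0.4})$ give
$$
\begin{aligned}
\log w_\theta(Y)&=-\langle x,y\rangle-\tfrac12x^\top(\hat H+\hat\Sigma/t)x+\tilde O(\beta^{-0.23}),\\
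\mathbb Es(S)&=\sqrt\beta\sum_{z\in Y}\frac{u(z)}{N-\beta D_\theta(z)}=y+\hat\Sigma x/t+\tilde O(\beta^{-0.24}).
\end{aligned} \tag{13}
$$
On $E\cap\{S\text{ is good}\}$, therefore, $s+Ax=y+\hat Hx+O(\beta^{-0.1})$. Using $|s|\le L$, $|x|\le\beta^{0.01}$, and $\|A^{-1}\|\le L^2$, we obtain
$$
\begin{aligned}
\log\big(w_\theta(Y)k(S)\big)&=-\langle x,s\rangle-\tfrac12x^\top Ax-\tfrac12s^\top A^{-1}s+\tilde O(\beta^{-0.09})\\
&=\log\gamma(\theta\mid Y)+\tilde O(\beta^{-0.09}).
\end{aligned}
$$

It remains to bound the contribution of $E^c$. Write $w_\theta(Y)=w_\theta(S)w_\theta(Y\setminus S)$. For good $S$,
$$
\log w_\theta(S)\le-\frac\beta N\sum_SD_\theta\le\tilde O(\beta^{0.02}).
$$
Independence of the deletions gives
$$
\mathbb E\,w_\theta(Y\setminus S)^2\le\exp\{3nq\,\tilde O(\beta^{-0.49})\}=\exp\{\tilde O(\beta^{0.11})\}.
$$
By Cauchy–Schwarz and (11), $E^c$ contributes at most $\exp\{\tilde O(\beta^{0.11})-\beta^{0.19}/2\}$ to $K$. It contributes at most $e^{-\beta^{0.19}}$ to the other term. ∎

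Since $A\succeq L^{-2}I$ and $A\preceq\hat H\preceq CI$, we have $\Gamma\ge\beta^{-p}$ for large $\beta$. Also $m(\theta)=m(\hat\theta)(1+O(\beta^{-0.49}))$ on $\mathcal B$. Lemma D.2 now gives
$$
\int_{\mathcal B}K(\theta\mid Y)\,\mu(d\theta)\le\Gamma\quad\text{for every }Y.
$$
Thus the exploitation branch is well defined. Lemma D.1 does the same for the exploration branch. By Lemma 3.1, the output density given the pilot is
$$
\frac{g(Q)\,e^{-\beta QD_\theta}}{\Gamma+e^{-L^2}}
$$
both inside and outside $\mathcal B$. The round is valid for every $Q$.

### D.2 The batch size on a regular instance

The next lemma uses the duality for constrained relative entropy found in Honda and Takemura (2010). We prove the form needed here.

**Lemma D.3.** Let $0<\varepsilon\le1$ and $t\ge T^*+2\varepsilon$. For every $\theta$ there is $a\le t+1$ such that $a+D^*_\theta\ge\varepsilon/2$ everywhere and
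$$
t\,P\log\frac{a+D^*_\theta}{t}-(a-t)\ge\frac{\varepsilon\,\Delta(\theta)}{4C_1}.
$$

*Proof.* Write $D=D^*_\theta$, $T=t-\varepsilon>0$, and $D_-=\inf_zD(z)$. By (1), $T\,\mathrm{KL}(P\|Q)+QD\ge0$ for all $Q$.

If $P[T/(D-D_-)]\ge1$, choose $a_0\ge-D_-$ with $P[T/(a_0+D)]=1$, and let $Q=TP/(a_0+D)$. Then $QD=T-a_0$.

Otherwise let $a_0=-D_-$, and complete $TP/(a_0+D)$ to a probability measure $Q$ by adding an atom where $D$ is arbitrarily close to $D_-$. Then $QD$ is arbitrarily close to $T-a_0$.

In both cases $a_0\le T+1$ and $\mathrm{KL}(P\|Q)\le P\log((a_0+D)/T)$. Hence
$$
T\,P\log\frac{a_0+D}{T}-(a_0-T)\ge0.
$$
Put $\kappa=\varepsilon/(2C_1)$, $b=\kappa T+\varepsilon$, and $a=(1-\kappa)a_0+b$. Then $t=(1-\kappa)T+b$, $a\le t+1$, and
$$
a+D=(1-\kappa)(a_0+D)+(b+\kappa D)\ge\varepsilon/2.
$$
Concavity of the logarithm and (8) give
$$
t\,P\log\frac{a+D}t-(a-t)\ge b\,P\log\Big(1+\frac{\kappa D}b\Big)\ge\kappa\Delta-\frac{\kappa^2PD^2}b\ge\frac{\kappa\Delta}2.\qquad∎
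$$

We also need a uniform deviation bound. Consider $f$, its first two derivatives, and the functions in $\Psi$, as $(\hat\theta,\theta,t,a)$ ranges over its allowed values. Their sup norms, and their Lipschitz constants in these parameters, are $\tilde O(1)$. The parameter set has a $\beta^{-1}$-net of size $\beta^{O(1)}$. Bernstein's inequality therefore gives the following statement, uniformly in $Q$.

> **(U)** With probability at least $1-e^{-L^2}$, all these pilot averages are within $\tilde O(\beta^{-1/2})$ of their means. The same holds for $N^{-1}\sum_Y$ when $Y\sim\mathrm{Po}(NQ)$ and $N\ge\beta/L$.

Fix a regular $P$ and assume the pilot event in (U). Then $\hat\theta$ lies in a fixed neighborhood of $\theta^*$ on which $U_{\hat P}$ is uniformly strongly convex. Consequently
$$
|\hat\theta-\theta^*|\le C|\nabla U_{\hat P}(\theta^*)|=\tilde O(\beta^{-1/2}). \tag{14}
$$
The same order bounds $\hat H-H$, $\hat\Sigma-\Sigma$, and $\|D_\theta-D^*_\theta\|_\infty$. The boundary check passes.

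Let $t_0$ be the smallest multiple of $1/L$ that is at least $T^*+1/L$. Proposition 4.2 gives $\Sigma\preceq T^*H$, so $H-\Sigma/t_0\succeq H/(Lt_0)$. Thus $t_0$ satisfies (C1).

Apply Lemma D.3 with $t=t_0$ and $\varepsilon=1/(2L)$. For $|\theta-\hat\theta|\ge\beta^{-0.01}$, (8) shows that its lower bound is at least $c'\beta^{-0.02}/L$. Replacing $(P,D^*_\theta)$ by $(\hat P,D_\theta)$ changes the expression by $\tilde O(\beta^{-1/2})$, and the pair $(\theta,a)$ is admissible. Thus $t_0$ also satisfies (C2).

With probability at least $1-e^{-L^2}$, Step 1 therefore selects $t\le T^*+2/L$. In every case, a round has conditional expected cost $O(L\beta)$, and exploration has probability at most $\beta^pe^{-L^2}$. The expected cost of a round is at most
$$
\lceil\beta/L\rceil+(T^*+2/L)\beta+\beta^{0.6}+o(1)=(T^*+o(1))\beta. \tag{15}
$$

### D.3 The success probability

The first inequality in (14) and Chebyshev's inequality give $\sqrt\beta|\hat\theta-\theta^*|=O_P(\sqrt L)$. Given the pilot, $y$ has mean $\sqrt\beta\nabla U_P(\hat\theta)$ and covariance $O(\beta/N)=O(L)$. Hence, with probability tending to one, $|y|\le L^{3/4}$ and both events in (U) hold.

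Fix such a pilot and such a $Y$. Then $|Y|\le3n$ and (12) holds. Let $|x|\le L^{0.9}$, and suppose that the thinning event $E$ occurs.

Deleting at most $\beta^{0.7}$ points and replacing $N$ by $n$ changes each average by $\tilde O(\beta^{-0.3})$. By (13) and $\hat\Sigma/t\preceq\hat H$, we also have $|s(S)|=O(L^{0.9})\le L$. Thus $S$ is good. By (11) and Lemma D.2, uniformly over these $x$,
$$
K(\theta\mid Y)\ge(1-o(1))\gamma(\theta\mid Y)-e^{-\beta^{0.15}}.
$$
The Gaussian law in $x$ defined by $\gamma$ has mean $O(L^{3/4})$ and covariance at most $\hat H^{-1}=O(1)$. Its mass on $|x|\le L^{0.9}$ tends to one. Therefore $\int_{\mathcal B}K\,d\mu\ge(1-o(1))\Gamma$, and the round succeeds with probability $1-o(1)$.

### D.4 Completion of the proof

For $\beta$ above the threshold of Section D.1, run at most $\lceil\sqrt\beta\rceil$ independent rounds. If all fail, use the sampler of Theorem 4.5. For smaller $\beta$, use that sampler directly.

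This procedure is exact, and its cost is $O(1+\beta^2)$ uniformly in $Q$. On a regular $P$, (15) and Section D.3 bound its cost, for large $\beta$, by
$$
\frac{(T^*+o(1))\beta}{1-o(1)}+2^{-\sqrt\beta}\cdot20(1+\beta^2)=(T^*+o(1))\beta.
$$

For the lower bound, fix $Q$. The Laplace principle and the concentration of $\pi_P$ at $\theta^*$ give
$$
\tau\,\mathrm{KL}(\pi_P\|\pi_Q)=\pi_P(U_Q-U_P)+\tau\log\frac{\int e^{-\beta U_Q}d\mu}{\int e^{-\beta U_P}d\mu}\longrightarrow U_Q(\theta^*)-\min U_Q.
$$
Insert this in (3) and take the supremum over $Q$. This proves (b) and completes (a).

For (c), independent runs give the upper bound. Relative entropy adds over product measures, so (2) and the same limit give the lower bound. ∎

## E Proof of Theorem 4.3

**Upper bound.** Modify the sampler of Section D.4 in two ways. Always choose exploitation, and replace (C2) by
$$
\hat PD_\theta\ge\beta^{-1/5}\quad\text{whenever }|\theta-\hat\theta|\ge\beta^{-0.01}.
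$$
Lemma D.2 did not use (C2). Given the pilot and success, the output therefore has law $\pi_Q(\cdot\mid\mathcal B)$.

Let $Q$ be arbitrary, and suppose the pilot passes Step 1 and satisfies (U). Since $\hat\theta$ is interior, $\nabla U_{\hat P}(\hat\theta)=0$. Thus
$$
\nabla U_Q(\hat\theta)=\tilde O(\beta^{-1/2}),\qquad \nabla^2U_Q(\hat\theta)\succeq\tfrac12L^{-2}I.
$$
It follows that $\beta QD_\theta\ge L^2$ outside $\mathcal B$. For $|\theta-\hat\theta|<\beta^{-0.01}$ this comes from (10), and for other $\theta$ from the modified condition.

Integrating over the ball of radius $1/\beta$ around $\hat\theta$ gives $\int e^{-\beta QD_\theta}d\mu\ge c\beta^{-p}$. Hence $\pi_Q(\mathcal B^c)\le C\beta^pe^{-L^2}$. Summing over rounds, the total variation error is at most
$$
\lceil\sqrt\beta\rceil(1+C\beta^p)e^{-L^2}\le e^{-L^2/2}
$$
for large $\beta$, uniformly in $Q$.

On a regular $P$, the modified condition follows from (8), (14), and (U). The argument for (C1) now gives $t\le T_{\rm loc}+2/L$. Sections D.3 and D.4 then bound the cost by $(T_{\rm loc}+o(1))\beta$.

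**Lower bound.** Use $Q_\varepsilon$ from Appendix C with $\varepsilon=\sqrt\tau$. By Laplace's method, the law of $\sqrt\beta(\theta-\theta^*)$ converges to $\mathcal N(0,H^{-1})$ under $\pi_P$, and to $\mathcal N(-H^{-1}\Sigma e,H^{-1})$ under $\pi_{Q_\varepsilon}$. The rescaled outputs of the sampler have the same limits.

Relative entropy is lower semicontinuous under weak convergence. Therefore (2) and (9) give
$$
\liminf_{\tau\to0}\tau\,\mathcal C_\tau(P)\ge\frac{e^\top\Sigma H^{-1}\Sigma e}{e^\top\Sigma e}
$$
whenever $e^\top\Sigma e>0$. The supremum of the right side is $T_{\rm loc}$, and the claim is immediate if $\Sigma=0$. ∎
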